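# The cost of reaching exponential convergence in adaptive importance sampling for Markov chain expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive importance sampling for Markov chain expectations is known to converge exponentially fast if each iteration uses sufficiently many replications. This paper asks how much work is needed before that convergence begins. The answers are given in terms of $H$, a bound on the mean path length under the zero-variance measure. For the standard algorithm the work is not polynomial. On a memoryless chain with $d$ states, $d$ between a power of $H$ and an exponential in $H$, it needs either $\exp(c\sqrt{H\log d})$ replications or $\exp(cd^{1/4})$ iterations, even from a nearly correct initial guess. The obstruction disappears when the square roots of the simulated values are averaged. On every finite or countable state space, and from every initial guess, $O(H\log H)$ replications per state then give a mean relative error of order $2^{-n/16H}$ after $n$ iterations. The constants are absolute, so the rarity of the event and the number of states play no role. A version for general state spaces allows for an inexact model.

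## 1 Introduction

The zero-variance change of measure for a Markov chain expectation is determined by the unknown solution. Booth [4] observed that substituting successive estimates for the solution can make the Monte Carlo error decay exponentially. Kollman et al. [11] proved this for finite state spaces and Baggerly et al. [2] for general ones. Meester [13] extended the result, under boundedness conditions, to the class of expectations identified by Awad et al. [1]. Desai and Glynn [6] examined why general Markov chain theory does not readily give such theorems.

The convergence proofs have two parts: the error contracts near the solution, and the iterates eventually get there. The second part rests on compactness and gives no explicit bound on the number of replications. In a rare-event problem the initial guess may be wrong by many orders of magnitude, so this part decides whether the method is efficient. The purpose of this paper is to determine whether a zero-variance sampler can be learned from its own output with polynomial effort.

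For the standard algorithm the answer is negative (Theorem 4). On a chain whose transitions do not even depend on the current state, the algorithm can start almost at the solution, fall below a tenth of it on most states, and stay there for an extremely long time. Only a superpolynomial sample size can prevent this.

The answer becomes positive when the square roots of the simulated values are averaged and the result is squared (Theorems 1 and 2). Convergence is then exponential from the first iteration, at an explicit rate. The only assumption on the problem is a bound on the mean path length under the zero-variance measure. On a general state space the model must also have sufficient resolution.

Several ingredients have precedents. Korba and Portier [12] raise importance weights to a power below one in a kernel-based adaptive sampler; in their convergence theorem the power tends to one. Without sampling error, the iteration used here is policy iteration for a risk-sensitive criterion [9], with a Rényi divergence as control cost [7]. Hartmann et al. [8] prove convergence of policy iteration for importance sampling of diffusions, with logarithmic and second-moment criteria. The new element is a stability inequality (Theorem 3), according to which evaluation errors enter quadratically and do not accumulate over the iterations. The general bound for approximate policy iteration [3], by comparison, is linear in the error and quadratic in the horizon. For a single perturbation of the exact solution, the inequality is of the same type as Jayram's chain rule for the Hellinger distance [10]. The lower bound uses the size-biased view of importance weights found in Chatterjee and Diaconis [5]. They treat a fixed sampler, whereas here it must be shown that a poor sampler reproduces itself.

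Sections 2 and 3 describe the expectations and the samplers, and Section 4 states the two algorithms. Section 5 contains the convergence theorems and their proofs. The lower bound is proved in Section 6. Section 7 relates both to the earlier proofs and lists what remains open.

## 2 Markov chain expectations and their horizon

Let $X$ be a Markov chain with kernel $P$ on a measurable space $\mathcal S$. Let $\tau\le\infty$ be its hitting time of a set $K$, and let $s\ge0$ and $\beta>0$ be measurable functions on $\mathcal S\times\mathcal S$. The quantity of interest is

$$
\mu(x)=\mathbb E_x\Big[\sum_{i=1}^{\tau}s(X_{i-1},X_i)\prod_{j=1}^i\beta(X_{j-1},X_j)\Big].
$$

States with $\mu(x)=0$ are included in $K$. From now on all functions are defined on $A=K^c$. Put

$$
h(x)=\int_{\mathcal S} s(x,y)\beta(x,y)P(x,dy),\qquad
P_\beta f(x)=\int_A f(y)\beta(x,y)P(x,dy),\qquad Tf=h+P_\beta f.
$$

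Then $\mu=\sum_{n\ge0}P_\beta^nh$ and $T\mu=\mu$.

**Assumption 1.** The function $\mu$ is finite, and $\sum_{n\ge0}P_\beta^n\mu\le H\mu$ on $A$ for some integer $H$.

Define

$$
Q(x,dy)=\frac{P_\beta(x,dy)\mu(y)}{\mu(x)},\qquad q=\frac h\mu,\qquad G=\sum_{n\ge1}Q^n .
$$

Since $q+Q1=1$, the kernel $Q$ describes a chain that stops with probability $q$ at each step. Assumption 1 says that its mean lifetime is at most $H$. If $\mu$ is the probability of entering $K$ through a given subset, this is the mean duration of a path conditioned on that event, however rare the event is.

The assumptions of [13] imply Assumption 1, by Lemma 3 of that paper. Here $s$, $\beta$, $\mu$ and $1/\mu$ may be unbounded, and $\tau$ may be infinite.

**Lemma 1.** $G1\le H$, $\;Q^n1\le H/(n+1)$, and $Q^n1\le He^{-n/H}$.

**Proof.** The function $t=\sum_{n\ge0}Q^n1$ lies between $1$ and $H$, and its terms decrease. This gives the first two bounds. The third follows from $Qt=t-1\le(1-1/H)t$. $\square$

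## 3 Importance sampling measures and their affinity

Call a measurable $\nu:A\to[0,\infty)$ *admissible* if $T\nu$ is finite. Zero values are allowed. An admissible $\nu$ and a cutoff $L\in\{1,2,\dots,\infty\}$ define the following sampler.

A step from $x$ either stops the walk, with probability $h(x)/T\nu(x)$, or moves it to $dy$, with probability $P_\beta(x,dy)\nu(y)/T\nu(x)$. The walk is abandoned if it meets a state with $T\nu=0$, or if it does not stop within $L$ steps. An abandoned walk has value $Z=0$. A walk that stops at step $\zeta$, after visiting $X_0,\dots,X_{\zeta-1}$, has value

$$
Z=T\nu(X_0)\prod_{i=1}^{\zeta-1}\frac{T\nu(X_i)}{\nu(X_i)} .
$$

For $\nu=\mu$ and $L=\infty$ the walk has kernel $Q$ and $Z=\mu(X_0)$. This is the zero-variance sampler. If rewards are earned only on entering $K$, and $\nu>0$ and $L=\infty$, then $Z$ is the estimator $Y_\nu$ of [13]. In general it is that estimator for the equivalent problem in which $h$ is paid on termination.

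The quality of the sampler is measured by its *affinity* and its *defect*,

$$
B(x)=\mathbb E_{\nu,x}\sqrt{Z/\mu(x)},\qquad D(x)=1-B(x)^2 .
$$

### 3.1 Bounds

Write $a=\sqrt{\nu/\mu}$. For $0\le f\le1$ define

$$
F_af=\frac{q+Q(af)}{\sqrt{q+Qa^2}},
$$

with $0/0=0$. The operator $F_a$ is monotone.

**Lemma 2.** For every admissible $\nu$ and every cutoff $L$:

**a.** $\mathbb E_{\nu,x}Z\le\mu(x)$. Hence $0\le D\le 1$, and $\sqrt{Z/\mu(x)}$ has variance at most $D(x)$.

**b.** $QD\le D$.

**c.** If $0\le f\le1$ and $f\le F_af$, then $B\ge F_af-(He^{-L/H})^{1/2}$.

**d.** For finite $L$, the mean number of steps from $x$ is at most $2H+4LD(x)$.

**Proof.** If the first step stops the walk, then $Z=T\nu(x)$. If it moves to $y$, then $Z=T\nu(x)Z'/\nu(y)$, where $Z'$ is a replication from $y$ with cutoff $L-1$. Induction on $L$ gives $\mathbb E_{\nu,x}Z\le T^L0(x)\le\mu(x)$ and $B=F_a^L0$. The case $L=\infty$ follows by monotone convergence. This proves **a**, and shows that $B\le F_aB$.

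The Cauchy–Schwarz inequality gives

$$
(F_af)^2\le q+Qf^2,\qquad (F_af-F_af')^2\le Q(f-f')^2 .
$$

The first inequality yields $B^2\le q+QB^2$, which is **b**. Iterating the second yields $F_a^Lf-F_a^L0\le(Q^L1)^{1/2}$. If $f\le F_af$, then $F_a^Lf\ge F_af$, so **c** follows from Lemma 1, with a limit when $L=\infty$.

For **d**, let the outcome of a replication be its path if it stops, and one extra symbol if it is abandoned. Let $\pi$ and $\pi^*$ be the laws of the outcome for $\nu$ and for $\mu$, both with cutoff $L$. On stopped paths, the absolutely continuous part of $\pi^*$ has density $Z/\mu(x)$ with respect to $\pi$. Therefore

$$
\int\big(\sqrt{d\pi}-\sqrt{d\pi^*}\big)^2\le2\big(1-B(x)\big)\le2D(x).
$$

Charge $L$ steps to an abandoned walk, and integrate the number of steps against $d\pi\le2\,d\pi^*+2(\sqrt{d\pi}-\sqrt{d\pi^*})^2$. $\square$

By **a** and Cauchy–Schwarz, $\mathbb E_{\nu,x}|Z/\mu(x)-1|\le\sqrt{8D(x)}$. A small defect thus means that a single replication is accurate.

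## 4 Two adaptive algorithms

The *standard algorithm* [2, 11, 13] simulates $R$ replications from each starting point, without cutoff, and fits the next iterate to their averages.

The *square-root algorithm* uses $R=km$ replications, with $k$ odd, and cutoffs satisfying

$$
L_n\ge n+3H\log(12H). \tag{1}
$$

Its steps are as follows.

1. Take any admissible $\mu^{(0)}$, for instance $0$, and put $n=0$.
2. From each starting point $x$, simulate $R$ independent replications of $Z$, with $\nu=\mu^{(n)}$ and cutoff $L_n$.
3. Split them into $k$ blocks of size $m$ and average $\sqrt Z$ within each block. Let $y_x$ be the median of the $k$ averages.
4. Put $\mu^{(n+1)}=(\Pi y)^2$, where $\Pi y$ is a function fitted to the values $y_x$.
5. Increase $n$ and return to step 2.

For $k=1$, step 3 is a plain average. The median of averages is the device of Nemirovsky and Yudin [14]. It serves only to reduce $R$ from order $H^2$ to order $H\log H$.

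In the *tabular case*, $A$ is finite or countable, every state is a starting point, and $\Pi y=y$. Otherwise there are starting points $x_1,\dots,x_d$, and $\Pi$ maps $[0,\infty)^d$ to nonnegative measurable functions. For a function $f$, write $\Pi f$ for the fit to its values at these points. Let

$$
\|f\|=\sup_{x\in A}\frac{|f(x)|}{\sqrt{\mu(x)}},\qquad \|y\|=\max_i\frac{|y_i|}{\sqrt{\mu(x_i)}} .
$$

**Assumption 2.** There are constants $\Lambda$ and $\eta$ such that:

**a.** $\|\Pi y-\Pi y'\|\le\Lambda\|y-y'\|$ for all $y,y'$;

**b.** $\|\Pi f-f\|\le\eta$ for every function $f(x)=\mathbb E_{\nu,x}\sqrt Z$ arising from an admissible $\nu$ and a cutoff.

The fit is called *exact* if $\Pi\sqrt\mu=\sqrt\mu$.

Assumption 2 can be verified without knowing $\mu$. Suppose that $A$ is partitioned into cells $A_i\ni x_i$, and that for $x\in A_i$ both $h(x)$ and the measure $P_\beta(x,\cdot)$ are within a factor $e^{\pm\gamma}$ of their values at $x_i$. The same then holds for $\mu$. Each $f$ in **b** has the form $(h+P_\beta\varphi)/\sqrt{T\nu}$ with $\varphi\ge0$, so $f(x)$ is within a factor $e^{\pm3\gamma/2}$ of $f(x_i)$. Since $f\le\sqrt\mu$, the piecewise constant fit has $\Lambda=e^{\gamma/2}$ and $\eta=e^{3\gamma/2}-1$.

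If $\mu$ is known up to a constant on each cell, one may instead use $\Pi y(x)=y_i\sqrt{\mu(x)/\mu(x_i)}$ on $A_i$. This fit is exact, with $\Lambda=1$ and $\eta=e^{2\gamma}-1$.

## 5 The convergence theorems

Let $a_n=\sqrt{\mu^{(n)}/\mu}$. Let $B_n$ and $D_n$ be the affinity and defect of the sampler used in iteration $n$ of the square-root algorithm.

**Theorem 1.** *Consider the tabular case under Assumption 1. Suppose that either $k=1$ and $m\ge840H^2$, or $k\ge2\log_2(8H)$ and $m\ge1050H$. Then for every admissible $\mu^{(0)}$, every $x\in A$ and every $n\ge0$,*

$$
\mathbb E\,D_n(x)\le3\cdot2^{-n/8H},\qquad
\mathbb E\,\big(a_{n+1}(x)-1\big)^2\le6\cdot2^{-n/8H}.
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $k\ge2\log_2(8dH)$ and $m\ge4200\Lambda^2H$. Then for every admissible $\mu^{(0)}$ and every $n\ge0$,*

$$
\mathbb E\sup_AD_n\le3\cdot2^{-n/8H}+160H\eta^2,\qquad
\mathbb E\sup_A(a_{n+1}-1)^2\le6\cdot2^{-n/8H}+324H\eta^2 .
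$$

*If the fit is exact and $420(\Lambda+1)H\eta\le1$, both bounds hold without the terms in $\eta$.*

If a supremum is not measurable, its expectation is read as an outer expectation.

When the terms in $\eta$ are absent, the Borel–Cantelli lemma gives $\theta^n|\mu^{(n)}/\mu-1|\to0$ almost surely for every $1<\theta<2^{1/16H}$. The convergence is pointwise in Theorem 1 and uniform in Theorem 2.

The work is also bounded. In the tabular case, with the smallest cutoffs allowed by (1), Lemma 2d shows that $n$ iterations take $O(R(Hn+H^2\log 2H))$ expected steps per state. A mean relative error $\varepsilon\le1/2$ at every state is therefore reached in

$$
O\big(H^3\log(2H)\log(H/\varepsilon)\big)
$$

expected steps per state, with an absolute implied constant.

The proofs rest on an inequality for one transition, a deterministic theorem obtained by iterating it, and a bound on the sampling error. These come first.

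### 5.1 An inequality for one transition

For $B\ge0$ and real $v\le B^2$, define

$$
\Phi(B,v)=\frac{(3B^2+v)_+^2}{16B^3}\quad(B>0),\qquad\Phi(0,v)=0 .
$$

On this domain $\Phi$ is nondecreasing in each argument. For the first argument, this holds because $3B^{1/2}+vB^{-3/2}$ has derivative $\frac32B^{-5/2}(B^2-v)\ge0$. Since $\Phi(B,B^2)=B$, monotonicity gives

$$
0\le\Phi(B,v)\le B,\qquad\Phi(B,v)^2\ge v. \tag{2}
$$

**Lemma 3.** Let $a\ge0$ and $B\ge0$ be square integrable random variables, and let $v\le B^2$ be integrable. Put $\bar B=(\mathbb EB^2)^{1/2}$. Then, with $0/0=0$,

$$
\frac{\mathbb E[a\,\Phi(B,v)]}{(\mathbb Ea^2)^{1/2}}\ \ge\ \Phi\big(\bar B,\ \mathbb Ev-21\,\mathbb E(a-B)^2\big).
$$

**Proof.** The right side vanishes if $\bar B=0$ or $\mathbb Ea^2=0$, so suppose that neither is the case. Let $\tilde{\mathbb E}$ denote expectation after reweighting by $B^2/\bar B^2$. On $\{B>0\}$ put

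$$
\rho=\frac aB,\qquad z=\Big(1-\frac{B^2-v}{4B^2}\Big)_+\in[0,1],
$$

so that $\Phi(B,v)=Bz^2$. Let $\sigma^2=\mathbb E(a-B)^2/\bar B^2$, $\;t=\tilde{\mathbb E}(\rho-1)$ and $\bar z=\tilde{\mathbb E}z$. Then $\tilde{\mathbb E}(\rho-1)^2\le\sigma^2$. Also, because $B^2-v\ge0$,

$$
\bar z\ge\frac{3\bar B^2+\mathbb Ev}{4\bar B^2}. \tag{3}
$$

From $\mathbb Ea^2=\bar B^2(1+2t+\sigma^2)$ it follows that

$$
(\mathbb Ea^2)^{1/2}\le\bar Bc_1,\qquad c_1=1+t+\sigma^2/2 .
$$

For every $\rho\ge0$ one has $\mathbf 1_{\{\rho\ge1/2\}}/\rho\le1-(\rho-1)+2(\rho-1)^2$, so

$$
\tilde{\mathbb E}\big[\rho^{-1};\rho\ge\tfrac12\big]\le c_2,\qquad c_2=1-t+2\sigma^2 .
$$

The term $t$ cancels in $c_1+c_2$, whence $c_1c_2\le(1+5\sigma^2/4)^2$. The inequalities of Chebyshev and Cauchy–Schwarz give

$$
(\bar z-4\sigma^2)_+^2\le\tilde{\mathbb E}\big[z;\rho\ge\tfrac12\big]^2\le c_2\,\tilde{\mathbb E}[\rho z^2].
$$

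Since $\mathbb E[a\Phi(B,v)]=\bar B^2\,\tilde{\mathbb E}[\rho z^2]$, the left side of the lemma is at least

$$
\bar B\Big(\frac{(\bar z-4\sigma^2)_+}{1+5\sigma^2/4}\Big)^2\ge\bar B\Big(\bar z-\frac{21}4\sigma^2\Big)_+^2,
$$

where $\bar z\le1$ was used. Substituting (3) completes the proof. $\square$

### 5.2 Errors of different iterations do not add up

**Theorem 3.** *Under Assumption 1, let $\nu_0,\dots,\nu_n$ be any admissible functions, with any cutoffs $L_j$, affinities $B_j$ and defects $D_j$. Put $\delta_j=\sqrt{\nu_{j+1}/\mu}-B_j$. Let $\Delta\ge0$ be a function such that $G\Delta$ is finite and $\delta_j^2\le\Delta$ for all $j<n$. Then*

$$
D_n\le Q^nD_0+21\,G\Delta+2\sum_{j=1}^n\big(He^{-L_j/H}\big)^{1/2}.
$$

**Proof.** Put $r_j=(He^{-L_j/H})^{1/2}$ and

$$
u_j=Q^jD_0+21G\Delta+2(r_1+\dots+r_j).
$$

Then $D_0\le u_0$. Suppose that $D_j\le u_j$ for some $j<n$, and let $u'=Q(u_j+21\delta_j^2)$. Since $Q(G\Delta+\Delta)=G\Delta$, and $QD_0\le D_0$ by Lemma 2b,

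$$
u'\le u_{j+1}-2r_{j+1}\le u_j. \tag{4}
$$

Let $a=\sqrt{\nu_{j+1}/\mu}$ and $f=\Phi(B_j,1-u_j)$. The function $f$ is defined because $1-u_j\le B_j^2$, and it takes values in $[0,1]$.

Fix $x$, and complete $Q(x,\cdot)$ to a probability measure by adding an atom of mass $q(x)$. Apply Lemma 3 to the variables $a$, $B_j$ and $1-u_j$, each extended by the value $1$ at the atom. Here $\bar B^2=q+QB_j^2\ge B_j^2$ by Lemma 2b. With (4) and the monotonicity of $\Phi$, this gives

$$
F_af\ \ge\ \Phi(\bar B,1-u')\ \ge\ \Phi(\bar B,1-u_j)\ \ge\ f .
$$

Lemma 2c therefore applies, and $B_{j+1}\ge\Phi(\bar B,1-u')-r_{j+1}$. By (2), $\Phi(\bar B,1-u')$ lies in $[0,1]$ and its square is at least $1-u'$. Hence $B_{j+1}^2\ge1-u'-2r_{j+1}$. By (4), $D_{j+1}\le u_{j+1}$. $\square$

### 5.3 The sampling error

For a starting point $x$, let $\xi_j(x)=y_x/\sqrt{\mu(x)}-B_j(x)$, where $y_x$ is the value computed in iteration $j$.

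**Lemma 4.** Fix $J\ge2$ pairs $(j,x)$, and let $D^*$ be the maximum of $D_j(x)$ over these pairs. Then

$$
\mathbb E\max\xi_j(x)^2\le
\begin{cases}
(J/m)\,\mathbb ED^*&\text{if }k=1,\\[2pt]
(10/m)\,\mathbb ED^*&\text{if }k\ge2\log_2J.
\end{cases}
$$

**Proof.** Condition on the iterations before $j$, and abbreviate $\xi=\xi_j(x)$ and $D=D_j(x)$. By Lemma 2a, a block average divided by $\sqrt{\mu(x)}$ has mean $B_j(x)$ and variance at most $D/m$. For $k=1$, bound the maximum by the sum.

In the other case let $r=(k+1)/2\ge2$. If the median deviates from $B_j(x)$ by more than a given amount, then so do at least $r$ of the block averages. By Chebyshev's inequality, the conditional probability that $\xi^2>tD/m$ is at most

$$
\binom kr t^{-r}\le\tfrac14(4/t)^r .
$$

Integration over $t\ge8$ shows that $(\xi^2-8D/m)_+$ has conditional mean at most $2^{1-r}D/m$. Finally,

$$
\max\xi^2\le8D^*/m+\sum(\xi^2-8D/m)_+,
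$$

and $J\le2^r$. $\square$

### 5.4 Proof of the convergence theorems

For a nonnegative random function $f$, let $\mathcal N(f)=\sup_x\mathbb Ef(x)$ in Theorem 1, and $\mathcal N(f)=\mathbb E\sup_xf(x)$ in Theorem 2. In both cases $\mathcal N$ is monotone and subadditive. With $N=8H$, Lemma 1 gives

$$
\mathcal N(Gf)\le H\mathcal N(f),\qquad \mathcal N(Q^Nf)\le\mathcal N(f)/8 .
$$

Put $\delta_j=a_{j+1}-B_j$. Divide the iterations into periods of length $N$, and define

$$
\Delta_\ell=\max_{\ell N\le j<(\ell+1)N}\delta_j^2,\qquad
E_\ell=\mathcal N(D_{\ell N}),\qquad
M_\ell=\mathcal N\Big(\max_{\ell N\le j\le(\ell+1)N}D_j\Big)\le1 .
$$

The first claim is that

$$
\mathcal N(\Delta_\ell)\le\frac{M_\ell}{105H}+\omega, \tag{5}
$$

where $\omega=2\eta^2$ in the first part of Theorem 2, and $\omega=0$ in the other cases.

In Theorem 1, $\delta_j=\xi_j$, and (5) follows from Lemma 4 with $J=N$, applied at each state.

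In Theorem 2, let $\eta_j=\|\Pi(\sqrt\mu B_j)-\sqrt\mu B_j\|\le\eta$. By Assumption 2a,

$$
\sup_A\delta_j^2\le2\Lambda^2\max_i\xi_j(x_i)^2+2\eta_j^2 .
$$

By Lemma 4 with $J=dN$, the first term contributes at most $20\Lambda^2M_\ell/m\le M_\ell/(210H)$. This proves (5) with $\omega=2\eta^2$. If the fit is exact, comparison with $\Pi\sqrt\mu=\sqrt\mu$ also gives

$$
\eta_j\le(\Lambda+1)\sup_A(1-B_j)\le(\Lambda+1)\sup_AD_j .
$$

Under the condition on $\eta$, it follows that $2\eta_j^2\le2\eta(\Lambda+1)\sup_AD_j\le\sup_AD_j/(210H)$. This proves (5) with $\omega=0$.

The same estimates show that $\mathcal N(\delta_j^2)$ is finite whenever $\mu^{(j)}$ is almost surely admissible. Since $a_{j+1}\le1+|\delta_j|$, induction shows that almost surely all iterates are admissible. By (5), almost surely each $G\Delta_\ell$ is finite everywhere.

Now apply Theorem 3 from iteration $\ell N$ onwards. By (1), its last term is at most

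$$
2\sqrt H\,(12H)^{-3/2}\sum_{j>\ell N}e^{-j/2H}\le4\cdot12^{-3/2}e^{-4\ell}\le2^{-\ell}/10 .
$$

Put $z_\ell=21H\omega+2^{-\ell}/10$. Using (5), and $Q^iD_{\ell N}\le D_{\ell N}$ for the first inequality, one obtains

$$
M_\ell\le E_\ell+\tfrac15M_\ell+z_\ell,\qquad
E_{\ell+1}\le\tfrac18E_\ell+\tfrac15M_\ell+z_\ell .
$$

Hence $M_\ell\le\frac54(E_\ell+z_\ell)$ and $E_{\ell+1}\le\frac38E_\ell+\frac54z_\ell$. As $E_0\le1$, induction gives $E_\ell\le2^{-\ell}+42H\omega$. For $\ell=\lfloor n/N\rfloor$ it follows that

$$
\mathcal N(D_n)\le M_\ell\le\tfrac{11}4\,2^{-n/N}+79H\omega .
$$

Finally, $(a_{n+1}-1)^2\le2\delta_n^2+2D_n$, so (5) yields

$$
\mathcal N\big((a_{n+1}-1)^2\big)\le2\big(1+\tfrac1{105}\big)M_\ell+2\omega\le6\cdot2^{-n/N}+162H\omega .
$$

These are the stated bounds. $\square$

## 6 A memoryless chain that traps the standard algorithm

Let $A=\{1,\dots,d\}$ and $p=1/H$. From every state in $A$, the chain moves to a uniformly chosen state of $A$ with probability $1-p$. Otherwise it terminates, and a termination is a success with some fixed positive probability. Let $\beta=1$, and let $s$ indicate success.

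Then $\mu$ is constant, $h=p\mu$, and Assumption 1 holds with equality. The standard algorithm is

$$
\mu^{(n+1)}(x)=\max(\bar Z_x,\nu_{\min}),
$$

where $\bar Z_x$ is the average of $R_n$ replications from $x$, and $\nu_{\min}$ is a known positive lower bound for $\mu$. The natural choice is $\nu_{\min}=h$. All assumptions of [13] hold, so the algorithm converges exponentially for a sufficiently large constant $R_n$.

**Theorem 4.** *Let $c=10^{-5}$. Let $d$ be even, with $(2H)^{16}\le d\le e^{cH}$, and let $d^{-1/16}\mu\le\nu_{\min}\le h$. Suppose that the sample sizes, which may depend on earlier iterations, satisfy*

$$
R_n\le\exp\big(c\sqrt{H\log d}\big).
$$

*Let the initial guess be either $\mu^{(0)}=h$, or $\mu^{(0)}=(1\pm\sigma)\mu$ with each sign on half of the states and $\sigma=5(H^{-1}\log d)^{1/4}$. Then, with probability at least*

$$
1-3n\exp(-d^{1/4}/3),
$$

*each of $\mu^{(1)},\dots,\mu^{(n)}$ is at most $\mu/10$ on at least nine tenths of the states.*

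For $d=(2H)^{16}$ the problem has size polynomial in $H$, and the relative error $\sigma$ of the second initial guess tends to zero. The work required nevertheless exceeds $\exp(c\sqrt H)$. When $d$ is exponential in $H$, so is the bound on the sample size. For the square-root algorithm, Theorem 1 covers all these cases with $O(H\log H)$ replications. The constants have not been optimized.

The mechanism is the following. A poor sampler underestimates $\mu$ at most states, while a few states receive a very large weight. These few states divert the next sampler, which is therefore poor again.

For the proof, put $\lambda=\frac18\log d$ and $\kappa=\lfloor(cH/\lambda)^{1/2}\rfloor$. Then $\kappa\ge\frac12(cH/\lambda)^{1/2}\ge1$. The hypotheses force $H>10^7$, and they imply

$$
\lambda\ge30,\qquad e^{-\lambda/2}\le p/2,\qquad\kappa^2\lambda p\le c,\qquad R_n\le e^{\kappa\lambda}. \tag{6}
$$

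Write $\langle\cdot\rangle$ for the average over $A$. For $w=\nu/\mu$, define

$$
g=p+(1-p)\langle w\rangle,\qquad b=(1-p)\langle\sqrt w\rangle/\sqrt g .
$$

Let $\mathcal T$ be the set of vectors $w\ge e^{-\lambda/2}$ that satisfy at least one of these conditions:

**I.** $g\le e^{\lambda/2}$ and $b\le1-1/(100\kappa)$.

**II.** $b\le e^{-\lambda/5}$.

The law of $W=Z/\mu$ does not depend on the starting point. For $1\le R\le e^{\kappa\lambda}$, put

$$
U=\mathbb E[W;\,W\le Re^\lambda],\qquad V=\mathbb E[W;\,Re^\lambda<W\le Re^{4\lambda}].
$$

**Lemma 5.** If $w\in\mathcal T$, then $U\le1/200$ and $U\le20\kappa(V+p)$.

**Proof.** The walk that moves to $x_1,\dots,x_i$ and then stops has $W=g\prod_{j\le i}(g/w(x_j))$. Its probability multiplied by $W$ equals $p((1-p)/d)^i$. Consequently, for $\varphi\ge0$,

$$
\mathbb E[W\varphi(W)]=\mathbb E\,\varphi(ge^S),\qquad S=S_\Gamma. \tag{7}
$$

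Here $(S_i)$ is a random walk from $0$ whose increments are distributed as $\log(g/w(X))$, with $X$ uniform on $A$. The index $\Gamma$ is independent of the walk, with $\mathbb P(\Gamma=i)=p(1-p)^i$ for $i\ge0$.

Let $t_0=\log(Re^\lambda/g)$. Since $g\ge p$, (6) gives $t_0\le(\kappa+2)\lambda$. By (7),

$$
U=\mathbb P(S\le t_0),\qquad V=\mathbb P(t_0<S\le t_0+3\lambda).
$$

As $(1-p)^i\,\mathbb Ee^{-S_i/2}=b^i$, Markov's inequality gives, for $t\ge0$,

$$
\mathbb P(S\le t)\le p\sum_{i\ge0}\min(1,e^{t/2}b^i)\le p\Big(\frac t{2\log(1/b)}+1+\frac1{1-b}\Big). \tag{8}
$$

Under condition II this yields $U\le p(\frac52(\kappa+2)+3)\le11\kappa p$, which proves both claims.

Now assume condition I. The increments are then at most $\lambda$, and $t_0>0$. Let $\alpha=\mathbb P(S\le\lambda)$. The event $\Gamma=0$ and (8) show that $p\le\alpha\le100\kappa\lambda p$, so $\kappa\alpha\le10^{-3}$. Taking $\varphi(W)=1/W$ in (7) gives $\mathbb Ee^{-S}=g$. Hence

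$$
\mathbb P(S\le-\lambda)\le e^{-\lambda/2}\le\alpha/2,\qquad\mathbb P(|S|\le\lambda)\ge\alpha/2 .
$$

Let $S^*=\max_{i\le\Gamma}S_i$. Because $\Gamma$ is geometric, the walk starts afresh when it first exceeds a given level. Since $\mathbb P(S^*>\lambda)\ge1-\alpha$, it follows that

$$
\mathbb P(S^*>j\lambda)\ge(1-\alpha)^j\ge1-j\alpha,\qquad j=1,2,\dots
$$

If the walk exceeds $(\kappa+3)\lambda$ and ends at or below $t_0$, its displacement after that passage is below $-\lambda$. Therefore

$$
U\le(\kappa+3)\alpha+\alpha/2\le5\kappa\alpha\le1/200 .
$$

When the walk first exceeds $t_0+\lambda$, it lies in $(t_0+\lambda,t_0+2\lambda]$. Therefore

$$
V\ge\mathbb P(S^*>t_0+\lambda)\,\mathbb P(|S|\le\lambda)\ge\big(1-(\kappa+3)\alpha\big)\alpha/2\ge\alpha/4 .
$$

Thus $U\le20\kappa V$. $\square$

**Lemma 6.** Let $w\in\mathcal T$, and let $\mu w'$ be the result of one iteration with $R\le e^{\kappa\lambda}$. With probability at least $1-3\exp(-d^{1/4}/3)$, the vector $w'$ belongs to $\mathcal T$, and $w'\le1/10$ on at least nine tenths of the states.

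**Proof.** The iteration uses $Rd$ independent copies of $W$. Let $u$ be the average of $W\mathbf 1_{\{W\le Re^\lambda\}}$ over these copies, and let $v$ be the average of $W\mathbf 1_{\{Re^\lambda<W\le Re^{4\lambda}\}}$. Let $f$ be the number of copies exceeding $Re^\lambda$, divided by $d$. The means of $u$, $v$ and $f$ are $U$, $V$ and at most $e^{-\lambda}$, respectively.

Each of the three is a sum of independent terms in $[0,e^{-4\lambda}]$, with total mean at most $1$. Its variance is therefore at most $e^{-4\lambda}$. By Bernstein's inequality, outside an event of probability $3\exp(-e^{2\lambda}/3)=3\exp(-d^{1/4}/3)$,

$$
u\le U+e^{-\lambda},\qquad v\ge V-e^{-\lambda},\qquad f\le2e^{-\lambda}.
$$

Assume these three inequalities. Let $C$ be the set of states at which some replication has $W>Re^\lambda$, so that $|C|\le fd$. Put $u'=\langle w'\mathbf 1_{C^c}\rangle$ and $v'=\langle w'\mathbf 1_C\rangle$. Since $\nu_{\min}/\mu\le p$ and $e^{-\lambda}\le p/2$,

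$$
u'\le u+p\le U+2p,\qquad v'\ge v\ge V-p/2 .
$$

Lemma 5 now gives

$$
u'\le1/150,\qquad u'\le22\kappa(V+p)\le44\kappa(v'+p). \tag{9}
$$

The fraction of states with $w'>1/10$ is at most $10u'+f<1/10$.

It remains to show that $w'\in\mathcal T$. The lower bound on $\nu_{\min}$ ensures $w'\ge e^{-\lambda/2}$. Let $g'$ and $b'$ be the values of $g$ and $b$ at $w'$. Cauchy–Schwarz gives $\langle\sqrt{w'}\rangle\le\sqrt{u'}+\sqrt{fv'}$. Moreover $g'\ge(1-p)(p+u'+v')$. Hence

$$
b'\le\sqrt{(1-p)u'/g'}+\sqrt2\,e^{-\lambda/2}.
$$

If $g'>e^{\lambda/2}$, then $b'\le e^{-\lambda/4}+\sqrt2e^{-\lambda/2}\le e^{-\lambda/5}$, which is condition II. Otherwise (9) and (6) give

$$
b'\le\Big(\frac{44\kappa}{44\kappa+1}\Big)^{1/2}+p\le1-\frac1{90\kappa}+\frac1{900\kappa}=1-\frac1{100\kappa},
$$

which is condition I. $\square$

**Proof of Theorem 4.** Both initial guesses belong to $\mathcal T$, through condition I. For $w=p$ one has $g\le1$ and $b\le1/\sqrt2$. For $w=1\pm\sigma$ one has $\sigma<0.3$, $g=1$ and $b\le1-\sigma^2/8$, while

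$$
\sigma^2/8\ge8\sqrt{\lambda/H}\ge1/(100\kappa).
$$

Apply Lemma 6 conditionally at each of the first $n$ iterations, and add the failure probabilities. $\square$

## 7 The Markov chain of iterates

The proof in [13] requires the iterates to enter a small neighborhood of $\mu$ within two steps, with a probability that is bounded below uniformly in the starting point. Theorem 4 shows that no refinement of that argument can give polynomial bounds. For the sample sizes considered there, the probability is at most $6\exp(-d^{1/4}/3)$, and allowing polynomially many steps does not help. For the square-root algorithm no such visiting argument is needed. The expected defect contracts over each period of $8H$ iterations from every starting point, up to the cutoff and model errors. This is a global Lyapunov argument of the kind discussed in [6].

The term $H\eta^2$ in Theorem 2 has the order of the damage done by a single perturbation of the exact solution. On the chain of Section 6, take $a=1\pm\eta$, with each sign on half of the states, and $L=\infty$. Then

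$$
B^{-1}=1+H\Big(\sqrt{1+(1-p)\eta^2}-1\Big),
$$

so for $H\ge2$ and $\eta\le1$ the defect is of order $\min(1,H\eta^2)$.

Both algorithms evaluate $T\nu$. In the tabular case the deterministic iteration $\nu\mapsto T\nu$ is therefore available too, and Theorem 1 is not claimed to outperform it. With an inexact model, simulation has an advantage. On the same chain, the fit $\Pi y=(1+\eta)y$ satisfies Assumption 2. The fitted deterministic iteration $\nu\mapsto(\Pi\sqrt{T\nu})^2$ diverges when $\eta\ge1/H$ and $H\ge2$, whereas Theorem 2 remains informative up to $\eta$ of order $H^{-1/2}$.

Some questions are not settled here. The square-root iterates are biased, and the bounds control the mean absolute error of $Z$, not its variance. Theorem 2 requires $\eta$ to be small even for an exact model, a condition that the asymptotic theorem of [13] does not need. The displayed formula suggests that order $H$ replications are necessary, but it is not proved that the logarithmic factor in Theorem 1 can be removed, or that $k=1$ works with fewer than order $H^2$ replications. Finally, no upper bound matching Theorem 4 is proved.
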